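\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem*{remark}{Remark}
\newcommand{\K}{\mathbb K}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}

\title{A Short Derivation of the Invariant Ideal\\ of Extended P-Solvable Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The variables of an extended P-solvable loop have closed forms built from
  rational functions, exponentials and falling factorials. Humenberger,
  Jaroschek and Kov\'acs reduced the algebraic relations among such variables to
  those among the exponentials. We give a short, self-contained proof of this
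  reduction. As in their work, the field has characteristic zero, sequences are
  considered up to finitely many terms, and the parameters of the factorials are
  distinct modulo the integers. The formula printed in 2017 needs two
  corrections, both of which go back to later work of the same authors: negative
  integer parameters must be excluded, and the ideal must be saturated by the
  denominators. We prove the corrected formula, which coincides with the printed
  one when the denominators are constant. Our proof chooses a basis among the
  monomials of a relation, shifts once, and compares coefficients. It uses no
  induction, no results on sums or quotients of hypergeometric terms, and no
  difference ring theory.
\end{abstract}

\section{Introduction}
\subsection{Overview}

Polynomial invariants record the equations that a program loop maintains among
its variables. When the variables have closed forms, one can look for invariants
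by replacing the building blocks of the closed forms with indeterminates and then
eliminating these. To be sure of finding every invariant, one has to know every
relation among the building blocks. For extended P-solvable loops, the building
blocks are the counter $n$, exponentials $\theta_i^n$ and falling factorials
$(n+\zeta_j)^{\underline n}$. The main result of Humenberger, Jaroschek and
Kov\'acs~\cite[Proposition~4.8]{hjk} says that the relations among the
exponentials suffice.

In this paper we give a simpler proof of this result, in characteristic zero and
for parameters $\zeta_j$ that are distinct modulo $\Z$ and are not negative
integers. Earlier proofs show that a prescribed family of sequences is
independent. We \emph{choose} an independent family instead: from the monomials
in a given relation, we take any basis over the rational functions. A single
shift shows that the remaining monomials have constant coordinates in this basis,
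and the result follows. The only auxiliary fact is a short observation on the
zeros and poles of $q(x+1)/q(x)$.

As printed in~\cite{hjk}, the formula can fail when the closed forms have
denominators (Example~\ref{ex:sat}). We prove it with the necessary saturation
(Proposition~\ref{prop:main}). We also obtain the printed formula itself when the
denominators are constant, and in general after one auxiliary variable is added
(Corollary~\ref{cor:printed}).

Section~\ref{sec:prelim} fixes the notation and recalls the class of loops.
Section~\ref{sec:proof} contains the whole proof, and Section~\ref{sec:denom}
relates its outcome to the printed formula. Section~\ref{sec:conclusion} sums up.

\subsection{Related Work}

Invariant ideals of loops with C-finite closed forms are computed
in~\cite{rck,kovacs}, and the relations among arbitrary C-finite sequences, in
particular among exponentials, in~\cite{kz}. Factorials are added in~\cite{hjk},
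whose proof is the shortest earlier one that we know. It has three stages. An
induction with two cases shows that a hypergeometric sum of several
hypergeometric terms has two summands with a rational quotient (Lemma~4.3 there).
This is a form of the classical linear independence of dissimilar
terms~\cite{pet,pwz}. A rationality criterion then determines which products of
exponentials and factorials have a rational quotient (Lemma~4.5). The two facts
are combined into an algebraic independence statement (Lemma~4.6). Our argument
needs none of these statements as input.

In the sequel~\cite{hjk2}, the same authors exclude negative integer parameters
and explain why saturation is needed; for the independence they refer
to~\cite{hjk}. Their Proposition~14, stated for symbolic initial values, saturates
before adding the relations among the exponentials. We saturate afterwards, as
they do in their Section~3.2. In our setting the order matters, see
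Example~\ref{ex:sat}.

The independence can also be approached through Karr's difference
fields~\cite{karr} and their embedding into
sequences~\cite[Sections~4 and~9]{sch10}. Roots of unity and much larger classes
of products are treated with difference rings in~\cite{os,sch20}; see
also~\cite{cffl}. These methods are more general than ours. Applied here, they
first rewrite the products in suitable generators and then appeal to a structure
theory.

Both of our tools are classical. Lemma~\ref{lem:gap} is the argument with the
first and last pole that underlies Abramov's notion of
dispersion~\cite{abramov}. Applying an automorphism to a linear relation and
comparing coefficients is familiar from Galois theory~\cite{artin,vdps}, and it
also drives the induction in~\cite{hjk}. Our contribution is to apply it to
coordinates in an arbitrary monomial basis, where it yields the ideal of
relations in one step.

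\section{Preliminaries}\label{sec:prelim}
We first describe the sequences under consideration and then the loops that
produce them.

\subsection{Exponential and Factorial Sequences}

Throughout, $\K$ is a field of characteristic zero, and $\mathcal S$ is the ring
of sequences in $\K$, two sequences being identified if they agree for all large
$n$. A rational function $q\in\K(x)$ acts on $\mathcal S$ through multiplication
by $q(n)$. This makes $\mathcal S$ a vector space over $\K(x)$.

We fix $\theta_1,\dots,\theta_s\in\K$ and $\zeta_1,\dots,\zeta_\ell\in\K$ with
\begin{equation}\label{eq:zeta}
  \zeta_i-\zeta_j\notin\Z\ \text{ for } i\ne j,
  \qquad \zeta_j\notin\{-1,-2,\dots\}\ \text{ for all } j.
\end{equation}
The second condition says that the falling factorials
$(n+\zeta_j)^{\underline n}=(\zeta_j+1)\cdots(\zeta_j+n)$ never vanish. Nothing
is assumed about the $\theta_i$.

Let $e=(e_1,\dots,e_s)$ and $h=(h_1,\dots,h_\ell)$ be indeterminates. For
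$P\in\K[x,e,h]$, we write $P[n]$ for the value of $P$ at
\[
  x=n,\qquad e_i=\theta_i^n,\qquad h_j=(n+\zeta_j)^{\underline n},
\]
and call $P$ a \emph{relation} if $P[n]=0$ for all large $n$. The relations in
$\K[e]$ form the ideal $I(\theta_1^n,\dots,\theta_s^n)$, which we abbreviate to
$I_\theta$. By a \emph{monomial} we mean a product $\mu=e^ah^b$ with $a\in\N^s$
and $b\in\N^\ell$. It satisfies
\begin{equation}\label{eq:shift}
  \mu[n+1]=\rho_\mu(n)\,\mu[n],\qquad\text{where}\quad
  \rho_\mu(x)=\theta^a\prod_{j=1}^\ell(x+1+\zeta_j)^{b_j}.
\end{equation}

\subsection{Extended P-Solvable Loops}

\begin{definition}[\cite{hjk,hjk2}]
  A loop consisting of assignments is \emph{extended P-solvable} if, for some
  $\theta_i$ and $\zeta_j$ as above, the values of its recursively changed
  variables $v_1,\dots,v_m$ after $n$ iterations are finite sums
  \begin{equation}\label{eq:closed}
    v_i(n)=\sum_{k\in\Z^\ell}p_{i,k}(n,\theta_1^n,\dots,\theta_s^n)
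    \prod_{j=1}^\ell\bigl((n+\zeta_j)^{\underline n}\bigr)^{k_j},
    \qquad p_{i,k}\in\K(x)[e].
  \end{equation}
\end{definition}

Write $\sum_kp_{i,k}h^k=f_i/g_i$ with coprime $f_i,g_i\in\K[x,e,h]$. Then $g_i$
divides a common denominator $u(x)h^b$ of the summands, with $0\ne u\in\K[x]$.
Hence
\begin{equation}\label{eq:frac}
  g_i[n]\ne0\quad\text{and}\quad v_i(n)=f_i[n]/g_i[n]
  \qquad\text{for all large }n\text{ and }i=1,\dots,m.
\end{equation}
This is the only property of the $v_i$ that we use. We also treat
$v=(v_1,\dots,v_m)$ as indeterminates, and extend the notation $P[n]$ and the word
``relation'' to $\K[x,e,h,v]$ by substituting $v_i(n)$ for $v_i$. The task is to
determine the ideal $I(v_1,\dots,v_m)$ of all relations in $\K[v]$.

\section{The Ideal of Algebraic Relations}

\subsection{Determining All Relations}\label{sec:proof}

We start with the observation on rational functions.

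\begin{lemma}\label{lem:gap}
  If $q\in\K(x)$ is not constant, then the set of zeros and poles of
  $q(x+1)/q(x)$ in $\overline\K$ contains two points that differ by a nonzero
  integer.
\end{lemma}
\begin{proof}
  Let $\gamma$ be a zero or pole of $q$, and let $i\le j$ be the least and the
  greatest integer $k$ for which $\gamma+k$ is a zero or pole of $q$. At
  $\gamma+i-1$, the function $q(x+1)$ has a zero or pole and $q(x)$ has neither.
  At $\gamma+j$ it is the other way round.
\end{proof}

With this we can find all relations among the building blocks.

\begin{lemma}\label{lem:blocks}
  Under~\eqref{eq:zeta}, every relation $P\in\K[x,e,h]$ lies in the ideal
  $\langle I_\theta\rangle$ generated by~$I_\theta$.
\end{lemma}
\begin{proof}
  Write $P$ as a linear combination of monomials with coefficients in $\K[x]$.
  The sequences of these monomials span a $\K(x)$-subspace of $\mathcal S$.
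  Choose $\nu_1,\dots,\nu_w$ among the monomials so that their sequences form a
  basis of it. For any monomial $\mu=e^ah^b$ of $P$ we then have, in
  $\mathcal S$,
  \begin{equation}\label{eq:coord}
    \mu[n]=\sum_{i=1}^w q_i(n)\,\nu_i[n]\qquad\text{with } q_i\in\K(x).
  \end{equation}
  Replace $n$ by $n+1$, use~\eqref{eq:shift}, and compare coordinates. This gives
  \[
    \rho_\mu(x)\,q_i(x)=q_i(x+1)\,\rho_{\nu_i}(x),\qquad i=1,\dots,w.
  \]
  Here $\rho_{\nu_i}\ne0$, because the sequence of $\nu_i$ is nonzero in
  $\mathcal S$. If $q_i\ne0$, the zeros and poles of
  $q_i(x+1)/q_i(x)=\rho_\mu/\rho_{\nu_i}$ are among the points $-1-\zeta_j$, no
  two of which differ by an integer. So $q_i$ is constant by
  Lemma~\ref{lem:gap}. Consequently $\rho_{\nu_i}=\rho_\mu$, and $\nu_i$ has the
  same exponent $b$ of $h$ as $\mu$. We conclude that
  \begin{equation}\label{eq:G}
    \mu-\sum_{i=1}^w q_i\nu_i=h^b\,G\qquad\text{for some }G\in\K[e].
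  \end{equation}
  This polynomial is a relation by~\eqref{eq:coord}, and $h^b[n]$ is never zero,
  so $G\in I_\theta$.

  Applying~\eqref{eq:G} to each monomial of $P$, we get
  $P\equiv\sum_ic_i(x)\nu_i$ modulo $\langle I_\theta\rangle$, with
  $c_i\in\K[x]$. The right-hand side is again a relation, so all $c_i$ are zero
  by the choice of the $\nu_i$.
\end{proof}

\begin{example}
  Neither half of~\eqref{eq:zeta} can be dropped. For $\zeta_1=0$ and
  $\zeta_2=1$, there is the relation $h_2-(x+1)h_1$. For $\zeta_1=-1$, the
  monomial $h_1$ is itself a relation.
\end{example}

It remains to clear denominators. For an ideal $J$ and a polynomial $g$, the
\emph{saturation} $J:g^\infty$ consists of all $p$ with $g^dp\in J$ for some
$d\in\N$.

\begin{proposition}\label{prop:main}
  Assume~\eqref{eq:zeta}. Let $v_1,\dots,v_m$ be sequences and
  $f_i,g_i\in\K[x,e,h]$ polynomials satisfying~\eqref{eq:frac}; this covers all
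  sequences of the form~\eqref{eq:closed}. Put $g=g_1\cdots g_m$ and
  \[
    J=\langle I_\theta\rangle+\langle g_1v_1-f_1,\dots,g_mv_m-f_m\rangle
    \subseteq\K[x,e,h,v].
  \]
  Then
  \[
    I(v_1,\dots,v_m)=(J:g^\infty)\cap\K[v].
  \]
\end{proposition}
\begin{proof}
  Every element of $J$ is a relation, and $g[n]\ne0$ for large $n$. This gives
  the inclusion~$\supseteq$. Conversely, let $p\in\K[v]$ be a relation of total
  degree at most $d$. Then $g^dp$ is a polynomial in $g_1v_1,\dots,g_mv_m$ with
  coefficients in $\K[x,e,h]$. Replacing each $g_iv_i$ by $f_i$ gives
  $P\in\K[x,e,h]$ with $P\equiv g^dp$ modulo $J$. So $P$ is a relation. By
  Lemma~\ref{lem:blocks} it lies in $J$, and hence so does $g^dp$.
\end{proof}

\begin{remark}
  If no $\theta_i$ is zero, the relations also hold in the early iterations. The
  equality $\rho_{\nu_i}=\rho_\mu$ for $q_i\neq0$ shows that the polynomial $G$
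  in~\eqref{eq:G} satisfies $G[n+1]=\theta^aG[n]$, so $G[n]=0$ for all $n\in\N$.
  Every relation in $\K[x,e,h]$, and in particular every element of $I_\theta$,
  is a combination of such polynomials $G$. By Proposition~\ref{prop:main}, the
  elements of $I(v_1,\dots,v_m)$ therefore vanish at every $n$ at which the
  conditions in~\eqref{eq:frac} hold. If these hold for all $n\in\N$, then
  $I(v_1,\dots,v_m)$ is the ideal of polynomials that vanish in every iteration.
\end{remark}

\begin{remark}
  The algebraic independence on which~\cite{hjk} relies is a by-product. By
  Lemma~\ref{lem:blocks}, a relation in $\K[e][x,h]$ has all its coefficients in
  $I_\theta$. Thus, under~\eqref{eq:zeta}, the counter and the falling factorials
  are algebraically independent over $\K[\theta_1^n,\dots,\theta_s^n]$. This ring
  may have zero divisors, such as $1+(-1)^n$, which cause no difficulty above.
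\end{remark}

\subsection{The Role of the Denominators}\label{sec:denom}

The formula printed in~\cite[Proposition~4.8]{hjk} is
\begin{equation}\label{eq:printed}
  I(v_1,\dots,v_m)=J\cap\K[v].
\end{equation}
By Proposition~\ref{prop:main}, it is correct exactly when saturating $J$ adds no
element of $\K[v]$. This can always be arranged.

\begin{corollary}\label{cor:printed}
  In the setting of Proposition~\ref{prop:main}, formula~\eqref{eq:printed} holds
  whenever $g$ is invertible modulo $J$. In particular, it holds if all $g_i$ are
  constant, and it always holds for the enlarged family $v_0,v_1,\dots,v_m$ given
  by $f_0=1$ and $g_0=g$. Hence
  \[
    I(v_1,\dots,v_m)=\bigl(J+\langle gv_0-1\rangle\bigr)\cap\K[v_1,\dots,v_m].
  \]
\end{corollary}
\begin{proof}
  If $g$ is invertible modulo $J$, then $J:g^\infty=J$. For the enlarged family,
  the product of the denominators is $g^2$, which has the inverse $v_0^2$ modulo
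  $gv_0-1$.
\end{proof}

For computable $\K$ and given generators of $I_\theta$, a single Gr\"obner basis
elimination thus produces all relations. Without the auxiliary variable, some may
be lost.

\begin{example}\label{ex:sat}
  Start the following loop with $n=0$ and $(v_1,v_2,v_3)=(0,0,2)$.
  \begin{center}
    \begin{tabular}{l}
      \textbf{while} true \textbf{do}\\
      \quad $v_1:=(2(n+1)v_1+1)/(n+2)$;\\
      \quad $v_2:=(4(n+1)v_2+3)/(n+2)$;\\
      \quad $v_3:=2v_3-1$;\\
      \quad $n:=n+1$;\\
      \textbf{end while}
    \end{tabular}
  \end{center}
  Its closed forms are
  \[
    v_1(n)=\frac{2^n-1}{n+1},\qquad v_2(n)=\frac{4^n-1}{n+1},\qquad v_3(n)=2^n+1,
  \]
  so $p=v_2-v_1v_3$ is an invariant. With $\theta_1=2$ and $\theta_2=4$ we have
  $I_\theta=\langle e_2-e_1^2\rangle$ and $J=\langle I_\theta\rangle+J_0$, where
  \[
    J_0=\langle (x+1)v_1-e_1+1,\ (x+1)v_2-e_2+1,\ v_3-e_1-1\rangle.
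  \]
  Modulo $J$ we find $(x+1)p\equiv e_2-e_1^2\equiv0$, in agreement with
  Proposition~\ref{prop:main}. Now consider the line
  \[
    (x,e_1,e_2,v_1,v_2,v_3)=(t-1,\,1,\,t+1,\,0,\,1,\,2).
  \]
  On it $J_0$ vanishes and $g=t^2$, so $J_0:g^\infty$ vanishes on the whole line.
  At $t=0$ the ideal $I_\theta$ vanishes too, whereas $p=1$. Therefore
  $p\notin\langle I_\theta\rangle+(J_0:g^\infty)$, and in particular $p\notin J$.
  So~\eqref{eq:printed} fails for this loop, and saturating before $I_\theta$ is
  added does not repair it.
\end{example}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under condition~\eqref{eq:zeta}, we derived the ideal of relations of an extended
P-solvable loop from a choice of basis, one shift, and the clearing of
denominators. The counter, the exponentials and the factorials were handled
together, and roots of unity needed no separate treatment.

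As in~\cite{hjk}, the result concerns single-path loops and takes generators of
$I_\theta$ as given; for their computation see~\cite{kz}. The proof depends on the
fact that the shift multiplies each monomial by a polynomial in $x$. This is no
longer true once sums such as the harmonic numbers are admitted, and it would be
interesting to find an equally short argument for that case.

\end{document}
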